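\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}

\title{Convergence of reinforcement learning algorithms:\\
a short proof with a shrinking interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Mounjid and
Lehalle for reinforcement learning algorithms with random learning rates. The
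theorem is false as printed, so the statement we prove is a corrected one.
First, we obtain convergence in mean square and in probability from one
inequality for the distance between the error and a shrinking interval. No
martingale convergence theorem, maximal inequality or Markov property is needed.
Second, we prove that their algorithm PASS converges when the factor by which it
may enlarge the learning rate tends to one. Third, we give the counterexamples
that call for the corrections. In one of them PASS tends to infinity almost
surely, although all the printed assumptions hold.
\end{abstract}

\section{Introduction}

Let $\cZ$ be a finite or countable set of states, and let $X(z)$ be a random
variable for each $z\in\cZ$. Many reinforcement learning (RL) methods look for
$q^*\in\mathbb{R}^{\cZ}$ such that
\begin{equation}
\Esp[m(q^*,X(z),z)]=0,\qquad\forall z\in\cZ,
\label{eq:pbm}
\end{equation}
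where $m$ is a given real function. At time $n$ they visit a state $Z_n$, draw a
sample $X_{n+1}(Z_n)$, and change only the visited coordinate:
\begin{equation}
q_{n+1}(Z_n)=q_n(Z_n)-s_n m_n,\qquad m_n=m(q_n,X_{n+1}(Z_n),Z_n).
\label{eq:alg}
\end{equation}
Mounjid and Lehalle \cite{ML} consider the standard choice of the step $s_n$,
and a sign-based choice called PASS. Their Theorem~1 makes three claims about
both: the total squared error tends to zero in probability, its expectation
tends to zero when $(Z_n)$ is a Markov chain, and the expected error at each
state obeys a convolution bound. Their argument combines the supermartingale
convergence theorem, a last-exit decomposition, two lemmas on renewal-type
recursions, and a truncation of $\cZ$.

The study of such recursions goes back to \cite{RM}. For deterministic steps,
taking expectations leaves a numerical recursion, see \cite{Chung}. Here the
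step received by a coordinate is random and correlated with its error, and this
is the difficulty. The usual answer is the theorem of Robbins and Siegmund
\cite{RS}. It rests on Doob's convergence theorem, and does not by itself give
convergence of expectations. Another answer is Dvoretzky's theorem \cite{Dvo}.
Its short proof by Derman and Sacks \cite{DS}, see also \cite{VTSP}, uses the
almost sure convergence of a martingale series. More recently, \cite{NPP}
replaces Doob's theorem by Ville's inequality and obtains rates; the version of
the Robbins--Siegmund theorem given there (Theorem~3.4) has deterministic steps.
Convergence in probability for decreasing predictable steps is proved in
\cite{DJR}.

Our argument is closest to \cite{Dvo}, from which we take the idea of measuring
the squared distance to an interval around the solution. We start the interval
at the current error and shrink it at the random speed set by the learning
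rates. We are not aware of an earlier use of the resulting inequality. The
discounting and the stopping in our proof are standard devices from \cite{RS}.

The paper makes three contributions.
\begin{itemize}
\item First, we prove a corrected form of \cite[Theorem 1]{ML}. The proof
consists of completing a square, a discrete Gronwall estimate, and dominated
convergence. It treats finite and countable state spaces at once and allows any
adapted process $(Z_n)$.
\item Second, we give a checkable condition under which PASS converges, and an
error bound in terms of the return times of $(Z_n)$.
\item Finally, we show that none of the three printed claims holds in its stated
generality. PASS needs a further assumption, random learning rates and infinite
state spaces need integrability conditions, and the right-hand side of the
printed error bound is usually zero.
\end{itemize}

Section~\ref{sec:conv} states the results and compares them with \cite{ML}.
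Section~\ref{sec:ex} contains the counterexamples. The whole proof of the main
theorem is Appendix~\ref{app:main}; the other two appendices concern the
extensions. All references to \cite{ML} are to the arXiv version.

\section{Convergence of the algorithms}
\label{sec:conv}

\subsection{The algorithms}

We work with a filtration $(\cF_n)$ and write $\Esp_n=\Esp[\,\cdot\,|\cF_n]$.
The variables $q_n$, $Z_n$ and the learning rates $\gamma_n(z)\geq0$ are
$\cF_n$-measurable. The sample $X_{n+1}(Z_n)$ is $\cF_{n+1}$-measurable, and on
$\{Z_n=z\}$ its law given $\cF_n$ is that of $X(z)$. We adopt two conventions
that are implicit in \cite{ML}. The variance $v(z)$ of $X(z)$ is finite, and
only the rates actually used are counted, so that $\gamma_n(z)=0$ for
$z\neq Z_n$.

\begin{alg}[RL]
Apply \eqref{eq:alg} with $s_n=\gamma_n(Z_n)$.
\end{alg}

\begin{alg}[PASS, \cite{ML}]
Fix $h,l:\mathbb{R}_+^2\to\mathbb{R}_+$. At the first visit to a state, apply
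\eqref{eq:alg} with $s_n=\gamma_n(Z_n)$. Afterwards, if $k$ is the time of the
previous visit to $Z_n$, take
\[
s_n=\begin{cases}
h(s_k,\gamma_n(Z_n)),&\text{if } m_nm_k\geq0,\\
l(s_k,\gamma_n(Z_n)),&\text{otherwise.}
\end{cases}
\]
\end{alg}

\subsection{Assumptions}

The first four assumptions are those of \cite{ML}.

\begin{Assumption}[Existence]\label{as:1}
Equation \eqref{eq:pbm} has a solution $q^*$.
\end{Assumption}

We write $y_n=q_n-q^*$.

\begin{Assumption}[Pseudo strong convexity]\label{as:2}
For some $L>0$ and all $n$,
\[
y_n(Z_n)\,\Esp_n[m_n]\geq L\,y_n(Z_n)^2.
\]
\end{Assumption}

\begin{Assumption}[Lipschitz-type bound]\label{as:3}
For some $B>0$, all $n$, and all random variables $X,X'$ with values in the
sample space,
\[
\Esp_n\big[(m(q_n,X,Z_n)-m(q^*,X',Z_n))^2\big]
\leq B\big\{1+y_n(Z_n)^2+\Esp_n[|X-X'|^2]\big\}.
\]
\end{Assumption}

\begin{Assumption}[Divergence of the rates]\label{as:4}
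For every $z$, $\sum_k\gamma_k(z)=\infty$ a.s.
\end{Assumption}

The last assumption restricts only PASS.

\begin{Assumption}[The step preserves the drift]\label{as:5}
For some $r\geq1$ and all $n$,
\[
0\leq s_n\leq r\gamma_n(Z_n),\qquad
y_n(Z_n)\,\Esp_n[s_nm_n]\geq L\gamma_n(Z_n)\,y_n(Z_n)^2.
\]
\end{Assumption}

Assumption~\ref{as:5} follows from Assumption~\ref{as:2} whenever $s_n$ is
$\cF_n$-measurable and lies in $I_n=[\gamma_n(Z_n),r\gamma_n(Z_n)]$. It is
therefore automatic for RL, with $r=1$. It is also automatic for the variant of
PASS that keeps $s_n\in I_n$ and compares the signs of the two \emph{preceding}
observations, as Kesten's rule does \cite{Kes}.

For PASS itself, the argument of \cite{ML} relies on Assumption~\ref{as:5}.
Case (iii) in the proof of their Proposition~4 infers from $s_n\in I_n$ that
$\Esp_n[s_nm_n]/\Esp_n[m_n]\in I_n$, which would imply the assumption. The
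inference is not valid, because $m_n$ takes both signs and $s_n$ depends on it.

\subsection{Main results}

Fix weights $\nu_z\geq0$. The error at $z$ is $e^n(z)=y_n(z)^2$, and the total
error is $E^n=\sum_z\nu_ze^n(z)$. Let $K=r^2B$ and $\sigma(z)=1+2v(z)$. We
measure the total noise and the large rates by
\[
G=\sum_{z}\nu_z\sigma(z)\sum_{k\geq1}\gamma_k(z)^2,\qquad
D=\sup_{z}\sum_{k\geq1}\gamma_k(z)^2\,\one_{\{\gamma_k(z)>L/K\}}.
\]
For a fixed state $z$, we follow \cite{ML} in defining the slopes
\[
\alpha_k=1-2L\gamma_k(z)+K\gamma_k(z)^2,\qquad
b_k=\frac{\Esp[\alpha_ke^k(z)]}{\Esp[e^k(z)]},\qquad
\bar\mu^n_l=\exp\Big(-\sum_{k=n-l+1}^n(1-b_k)\Big),
\]
with $b_k=1$ if the denominator vanishes. The noise terms are
$\varepsilon_0=\Esp[e^1(z)]$ and $\varepsilon_j=K\sigma(z)\Esp[\gamma_j(z)^2]$
for $j\geq1$.

\begin{theo}\label{th:main}
Consider RL under Assumptions \ref{as:1}--\ref{as:4}, or PASS (or any other rule
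for $s_n$) under Assumptions \ref{as:1}--\ref{as:5}.
\begin{itemize}
\item[(a)] If $\sum_k\gamma_k(z)^2<\infty$ a.s., then $e^n(z)\to0$ in
probability. If $E^1$, $G$ and $D$ are a.s.\ finite, then $E^n\to0$ in
probability.
\item[(b)] If $E^1$ and $G$ are integrable and $D$ is bounded by a constant,
then $\Esp[E^n]\to0$.
\item[(c)] Under the conditions of (b), for every $z$ with $\nu_z>0$ and every
$n\geq0$,
\begin{equation}
\Esp[e^{n+1}(z)]\leq\sum_{j=0}^n\varepsilon_j\,\bar\mu^n_{n-j}.
\label{eq:bound}
\end{equation}
\end{itemize}
\end{theo}

The proof is in Appendix~\ref{app:main}. Its idea is to compare $|y_n|$ with the
radius $R_n=|y_N|\exp(-L\sum_{k=N}^{n-1}\gamma_k)$ that the drift alone would
suggest. We show that, at each state,
\[
\Esp\big[(|y_n|-R_n)_+^2\big]\leq\sum_{k=N}^{n-1}\Esp\big[(q_{k+1}-q_k)^2\big].
\]
The right-hand side is at most the tail of a convergent series, and $R_n$
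decreases to zero along almost every path. We never have to separate a learning
rate from an error inside an expectation, so the law of the visits plays no
role.

\paragraph{Comparison with the printed statement.}
Theorem~\ref{th:main} drops the Markov hypothesis of \cite[Theorem 1]{ML} and
makes three corrections.
\begin{itemize}
\item \emph{PASS requires Assumption~\ref{as:5}.} Without it, (a) and (b) fail,
see Section~\ref{sec:ex1}.

\item \emph{The conditions on $G$ and $D$ are explicit.} The printed condition
on the rates is $\sum_k\gamma_k(z)^2<\infty$ for all $z$. When $\cZ$ is finite,
this is all that (a) asks. If moreover these sums are bounded by constants, as
for square-summable schedules indexed by time or by the number of visits, then
(b) asks only $\Esp[E^1]<\infty$, as printed. In general more is needed, see
Section~\ref{sec:ex2}. The argument in \cite{ML} also uses
$\sum_k\Esp[\gamma_k^2]<\infty$, treats the slopes as at most one, and leaves
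the choice of $\nu$ to a footnote.

\item \emph{The error bound loses a vanishing factor.} Let $\tau$ be the return
time to $z$ of the chain started at $z$, with $\Esp[\tau]<\infty$. Put
$\bar a^{*1}_i=\Prob[\tau\geq i]/\Esp[\tau]$ and
$\bar a^{*(p+1)}_i=\sum_{k=1}^i\bar a^{*1}_{i+1-k}\bar a^{*p}_k$. The printed
bound is a constant times a sum, over $j+l+i=n$, of products of a noise term, a
slope term, and $\bar a_i^{*\infty}=\lim_p\bar a_i^{*p}$. This limit is zero
unless $z$ is absorbing, see Section~\ref{sec:ex3}. For every finite $p$, on the
other hand, \eqref{eq:bound} gives
\[
\Esp[e^n(z)]\leq\Esp[\tau]^p
\sum_{\substack{j+l+i=n\\ j,l\geq0,\ i\geq1}}
\varepsilon_j\,\bar\mu^{n-1}_l\,\bar a^{*p}_i,
\]
since $\bar a_1^{*p}=\Esp[\tau]^{-p}$ and the terms with $i=1$ already suffice.
\end{itemize}

\subsection{Extensions}

The next two results are not used in the proof of Theorem~\ref{th:main}. The
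first replaces Assumption~\ref{as:5} by a condition that the user can enforce by
capping the step. The sign test of PASS is left unchanged.

\begin{prop}\label{prop:cap}
Let Assumptions \ref{as:1}--\ref{as:4} hold, and suppose that
$\gamma_n(Z_n)\leq s_n\leq r_n\gamma_n(Z_n)$ for a deterministic sequence
$r_n\to1$. If $\sum_k\gamma_k(z)^2<\infty$ a.s., then $e^n(z)\to0$ in
probability. If this sum is bounded by a constant and $\Esp[e^1(z)]<\infty$,
then $\Esp[e^n(z)]\to0$.
\end{prop}

The proof is in Appendix~\ref{app:cap}. The convergence $r_n\to1$ may be
arbitrarily slow, whereas the conclusion fails for every constant cap $r>1$, see
Section~\ref{sec:ex1}.

In \eqref{eq:bound}, as in \cite{ML}, the slopes $b_k$ involve the error itself.
The second result is a bound in terms of the data only, for visits that are not
influenced by the samples. For a Markov chain started at $z$, let $a_i^{(l)}$ be
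the probability that exactly $l$ of $Z_1,\dots,Z_{l+i-1}$ equal $z$.
Conditioning on the first return gives
\[
a^{(0)}_i=\Prob[\tau\geq i],\qquad
a^{(l+1)}_i=\sum_{k=1}^i\Prob[\tau=k]\,a^{(l)}_{i+1-k}.
\]

\begin{prop}\label{prop:ren}
Under the assumptions of Theorem~\ref{th:main}, let $q_0$ be deterministic. Let
$(Z_n)$ be a homogeneous Markov chain in its own filtration, started at $z$,
whose whole path is $\cF_0$-measurable. Suppose that
$\gamma_n(z)=c_n\one_{\{Z_n=z\}}$, where $(c_n)$ is deterministic,
non-increasing and square-summable. Then, for $n\geq1$,
\[
\Esp[e^n(z)]\leq B'\sum_{\substack{j+l+i=n\\ j,l\geq0,\ i\geq1}}
\tilde\varepsilon_j\,\exp\Big(-2L\sum_{k=n-l}^{n-1}c_k\Big)\,a^{(l)}_i,
\]
with $B'=\exp(K\sum_{k\geq0}c_k^2)$ and
$\tilde\varepsilon_j=K\sigma(z)c_j^2+e^0(z)\one_{\{j=0\}}$.
\end{prop}

The proof is in Appendix~\ref{app:ren}.

\section{Some counterexamples}
\label{sec:ex}

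In each example Assumptions \ref{as:1}--\ref{as:4} hold, $(Z_n)$ is a
homogeneous Markov chain, $\Esp[E^1]<\infty$, and
$\sum_k\gamma_k(z)^2<\infty$ a.s.\ for every $z$.

\subsection{Divergence of PASS}
\label{sec:ex1}

It is known that a step depending on the current sample can reverse the mean
direction of an update \cite[Example 1]{LO}. As in \cite{RKK}, we set rare large
samples against frequent small ones.

\paragraph{Formulation of the problem.}
There is one state. The samples $X_n$ are independent, equal to $-1$ with
probability $0.9$ and to $10$ with probability $0.1$. Let $m(q,x)=xq$, $q_0=1$
and $\gamma_n=1/(n+60)$. The assumptions hold with $q^*=0$, $L=0.1$ and $B=100$.
We take the functions used for drift estimation in \cite[Appendix B]{ML}:
\[
h(s,\gamma)=\min(s+\gamma,3\gamma),\qquad l(s,\gamma)=\max(s-\gamma,\gamma).
\]

\paragraph{Result.}
We claim that $q_n\to+\infty$ a.s. Since $3\gamma_{n-1}\leq4\gamma_n$, induction
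gives $\gamma_n\leq s_n\leq3\gamma_n$. Thus $|s_nX_{n+1}|\leq1/2$, the iterates
$q_{n+1}=q_n(1-s_nX_{n+1})$ stay positive, and $m_n$ has the sign of $X_{n+1}$.

Let $n\geq2$. If $X_{n-1}=X_n=X_{n+1}=-1$, then $h$ is applied twice in a row,
so $s_n=3\gamma_n$. If $X_n\neq X_{n+1}$, then
$s_n\leq3\gamma_{n-1}-\gamma_n=2\gamma_n+O(\gamma_n^2)$. Using
$\log(1-u)\geq-u-u^2$ for $|u|\leq1/2$, we obtain
\begin{equation}
\log q_{n+1}-\log q_n\geq\gamma_nW_n-C\gamma_n^2
\label{eq:log}
\end{equation}
for a constant $C$, where
\[
W_n=3\cdot\one_{\{X_{n-1}=X_n=X_{n+1}=-1\}}
-20\cdot\one_{\{X_n=-1,\,X_{n+1}=10\}}
-30\cdot\one_{\{X_n=X_{n+1}=10\}}.
\]
We have $\Esp[W_n]=2.187-1.8-0.3>0$. The $W_n$ are bounded, and independent
along each residue class of $n$ modulo $3$. By Kolmogorov's theorem, a series of
independent centred variables with summable variances converges a.s. Hence
$\sum_n\gamma_n(W_n-\Esp[W_n])$ converges a.s., and summing \eqref{eq:log}
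proves the claim.

The same happens for any constant cap $r>1$. Take $h(s,\gamma)=r\gamma$,
$l(s,\gamma)=\gamma$ and $\gamma_n=1/(n+20r)$, and replace the value $10$ by
$9+\eta$ with $0<\eta\leq1$, so that $L=\eta/10$. Then \eqref{eq:log} holds with
$W_n=-X_{n+1}(1+(r-1)\one_{\{X_n=X_{n+1}\}})$. Its mean,
$-\eta/10+(r-1)(0.72-\eta/100)$, is positive for small $\eta$.

\subsection{The conditions on $G$ and $D$}
\label{sec:ex2}

Both examples use RL.

\paragraph{Infinitely many states.}
Let the $Z_n$ be independent with $\Prob[Z_n=z]=2^{-z}$ for $z\geq1$. Let the
samples be independent symmetric signs, independent of $(Z_n)$. Take
$m(q,x,z)=q(z)-x$, $q_0=q^*=0$, $\nu_z=1$, and the rate $1/(2j)$ at the $j$-th
visit to each state. Then $L=1$, $B=2$, $D=0$ and $E^1=1/4$. For $n=2^z$, the
state $z$ is visited exactly once before time $n$ with probability
$(1-1/n)^{n-1}>1/3$, and in that case $E^n\geq e^n(z)=1/4$. So the condition on
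$G$ cannot be deleted from (a) or (b).

\paragraph{Large random rates.}
Take one state, $m(q,x)=q$, $q_0=1$ and $\gamma_0=0$. Let
$\gamma_1=\gamma_2=\xi$, where $\xi\geq0$ and
$\Esp[\xi^2]<\infty=\Esp[\xi^4]$, and let $\gamma_k=1/k$ for $k\geq3$. Then $G$
is integrable. For $n\geq3$, however, $q_n=2(1-\xi)^2/(n-1)$ has an infinite
second moment. So the condition on $D$ cannot be deleted from (b).

\subsection{The printed error bound}
\label{sec:ex3}

Suppose that $1<\Esp[\tau]<\infty$, and let $\xi_1,\xi_2,\dots$ be independent
with $\Prob[\xi_k=i-1]=\bar a^{*1}_i$. By induction,
$\bar a_i^{*p}=\Prob[\xi_1+\dots+\xi_p=i-1]$. The $\xi_k$ are non-negative
integers and $\Prob[\xi_k=0]=1/\Esp[\tau]<1$, so their partial sums tend to
infinity. Therefore $\bar a_i^{*\infty}=0$ for every $i$, and the printed bound
would force $e^n(z)=0$ a.s.\ for every $n$. This is false in the first example
of Section~\ref{sec:ex2}, where $\Esp[\tau]=2^z$.

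\appendix

\section{Proof of Theorem \ref{th:main}}
\label{app:main}

\subsection{Preparation}

Apply Assumption~\ref{as:3} to $X=X_{n+1}(Z_n)$ and a conditionally independent
copy $X'$. Since $m(q^*,X',Z_n)$ is conditionally centred, the cross term
vanishes, and we get
\begin{equation}
\Esp_n[m_n^2]\leq B\big(\sigma(Z_n)+y_n(Z_n)^2\big).
\label{eq:m2}
\end{equation}
Let $\Delta_n(z)=s_nm_n\one_{\{Z_n=z\}}$, and omit $z$ from the notation. By
\eqref{eq:alg}, Assumption~\ref{as:5} and \eqref{eq:m2},
\begin{equation}
|y_{n+1}|\leq|y_n-\Delta_n|,\qquad
y_n\Esp_n[\Delta_n]\geq L\gamma_ny_n^2,\qquad
\Esp_n[\Delta_n^2]\leq K\gamma_n^2(\sigma+y_n^2).
\label{eq:H}
\end{equation}
The first relation is in fact an equality. We shall use nothing about the
algorithm other than \eqref{eq:H} and Assumption~\ref{as:4}.

\begin{lem}\label{lem}
Let $y\in\mathbb{R}$, $R\geq0$ and $\rho\in[0,1]$ be $\cF_n$-measurable. If
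$\Esp_n[\Delta^2]<\infty$ and $y\,\Esp_n[\Delta]\geq(1-\rho)y^2$, then
\[
\Esp_n\big[(|y-\Delta|-\rho R)_+^2\big]\leq(|y|-R)_+^2+\Esp_n[\Delta^2].
\]
\end{lem}

\begin{proof}
Write the point of $[-R,R]$ nearest to $y$ as $\theta y$, with $\theta\in[0,1]$
and $\theta=1$ if $y=0$. Put $t=1-\rho\theta\geq0$. Since
$|\rho\theta y|\leq\rho R$, we have $(|y-\Delta|-\rho R)_+\leq|ty-\Delta|$.
Moreover,
\[
\Esp_n[(ty-\Delta)^2]-\Esp_n[\Delta^2]
\leq\big(t^2-2t(1-\rho)\big)y^2
\leq(t-1+\rho)^2y^2=\rho^2(1-\theta)^2y^2,
\]
and $(1-\theta)|y|=(|y|-R)_+$.
\end{proof}

\subsection{Proof of the three assertions}

Write $\|f\|^2=\sum_z\nu_z\Esp[f(z)^2]$. This is the norm of
$L^2(\Prob\otimes\nu)$, and $\Esp[E^n]=\|y_n\|^2$. In Steps (i) and (ii) we
assume the conditions of (b), with $D\leq c$.

\paragraph{Step (i): the increments are square-summable.}
Let $U_n=y_n^2+\sum_{k=1}^{n-1}\Delta_k^2$ and
$\delta_n=\gamma_n^2\one_{\{\gamma_n>L/K\}}$. By \eqref{eq:H},
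\[
\Esp_n[U_{n+1}]\leq U_n+2(K\gamma_n^2-L\gamma_n)y_n^2+2K\sigma\gamma_n^2
\leq\exp(2K\delta_n)\,U_n+2K\sigma\gamma_n^2.
\]
Multiply by $\exp(-2K\sum_{k=1}^n\delta_k)$, which is $\cF_n$-measurable and
lies between $\exp(-2Kc)$ and $1$. Taking expectations, telescoping, and summing
against $\nu$ gives, for all $n\geq1$,
\begin{equation}
\|y_n\|^2+\sum_{k=1}^{n-1}\|\Delta_k\|^2\leq\exp(2Kc)\,\Esp[E^1+2KG]<\infty.
\label{eq:energy}
\end{equation}

\paragraph{Step (ii): proof of (b).}
Fix $N\geq1$, and let $R_n=|y_N|\exp(-L\sum_{k=N}^{n-1}\gamma_k)$ for $n\geq N$.
Since $1-\exp(-L\gamma_n)\leq L\gamma_n$, Lemma~\ref{lem} applies to $y_n$,
$R_n$ and $\Delta_n$ with $\rho=\exp(-L\gamma_n)$. As $\rho R_n=R_{n+1}$ and
$R_N=|y_N|$, iterating it gives
\begin{equation}
\big\|(|y_n|-R_n)_+\big\|^2\leq\sum_{k=N}^{n-1}\|\Delta_k\|^2.
\label{eq:key}
\end{equation}
Let $A$ be any event on which $\sum_k\gamma_k(z)=\infty$ a.s.\ for all $z$. Then
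$\one_AR_n\to0$ almost everywhere, and $R_n\leq|y_N|$. By \eqref{eq:energy} and
dominated convergence, $\|\one_AR_n\|\to0$. Since
$|y_n|\leq R_n+(|y_n|-R_n)_+$, we deduce that
\[
\limsup_{n\to\infty}\|\one_Ay_n\|^2\leq\sum_{k\geq N}\|\Delta_k\|^2.
\]
Letting $N\to\infty$ and using \eqref{eq:energy}, we get $\Esp[\one_AE^n]\to0$.
Assumption~\ref{as:4}, which has not been used so far, allows $A=\Omega$. This
proves (b).

\paragraph{Step (iii): proof of (a).}
Fix $c>0$. Let $T$ be the first $n\geq1$ at which $G$ or $D$, computed from
$\gamma_1,\dots,\gamma_n$ only, exceeds $c$. Freeze the process at $T$ by
replacing $(y_n,\gamma_n,\Delta_n)$, for $n\geq1$, with
\[
\one_{\{E^1\leq c\}}\,
\big(y_{n\wedge T},\ \gamma_n\one_{\{n<T\}},\ \Delta_n\one_{\{n<T\}}\big).
\]
Both indicators are $\cF_n$-measurable, so \eqref{eq:H} still holds. For the
frozen process, $E^1$, $G$ and $D$ are at most $c$. It coincides with the
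original process on the event $A=\{\max(E^1,G,D)\leq c\}$, defined from the
original process. Step (ii) therefore gives $\Esp[\one_AE^n]\to0$, and
\[
\limsup_{n\to\infty}\Prob[E^n>\epsilon]\leq\Prob[\max(E^1,G,D)>c],
\qquad\forall\epsilon>0.
\]
Letting $c\to\infty$ proves the second claim of (a). The first follows by
applying the same argument to the single coordinate $z$, with weight one.

\paragraph{Step (iv): proof of (c).}
The rates $(\gamma_k)_{k\geq1}$ are bounded because $D$ is, so all the
expectations involved are finite by \eqref{eq:energy}. From \eqref{eq:H} we have
$\Esp_k[e^{k+1}]\leq\alpha_ke^k+K\sigma\gamma_k^2$. Hence
\[
\Esp[e^{k+1}]\leq b_k\Esp[e^k]+\varepsilon_k
\leq\exp(b_k-1)\,\Esp[e^k]+\varepsilon_k,
\]
and iterating over $k=1,\dots,n$ gives \eqref{eq:bound}. \qed

\begin{rem}
The threshold $L/K$ in $D$ can be replaced by any $\kappa\in(0,2L/K)$. It is
enough to give the sum in $U_n$ the weight $2L/(K\kappa)-1$.
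\end{rem}

\begin{rem}
The argument also gives almost sure convergence of $e^n(z)$ in (a). In Step
(iii), for one coordinate, freeze the process again at the first $n\geq N$ with
$|y_n|>R_n+\epsilon$. By \eqref{eq:key}, such a time exists with probability at
most $\epsilon^{-2}\sum_{k\geq N}\|\Delta_k\|^2$. Since $R_n\to0$ on $A$ and $N$
is arbitrary, $\limsup_n|y_n|\leq\epsilon$ a.s.\ on $A$.
\end{rem}

\section{Proof of Proposition \ref{prop:cap}}
\label{app:cap}

Fix $z$ and $\beta>0$, and put $K=B\sup_nr_n^2$. Choose $N\geq1$ such that
$(r_n-1)\sqrt{B(1+\sigma/\beta^2)}\leq L/2$ for all $n\geq N$. For such $n$, on
$\{|y_n|>\beta\}$, Assumption~\ref{as:2} and \eqref{eq:m2} give
\[
y_n\Esp_n[\Delta_n]\geq L\gamma_ny_n^2
-(r_n-1)\gamma_n|y_n|\sqrt{B(\sigma+y_n^2)}\geq\tfrac L2\gamma_ny_n^2.
\]
Let $w_n=\operatorname{sgn}(y_n)(|y_n|-\beta)_+$. It is a multiple of $y_n$ by a
factor in $[0,1]$, it vanishes when $|y_n|\leq\beta$, and
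$|y_n-w_n|\leq\beta$. Therefore, for $n\geq N$,
\[
|w_{n+1}|\leq|w_n-\Delta_n|,\quad
w_n\Esp_n[\Delta_n]\geq\tfrac L2\gamma_nw_n^2,\quad
\Esp_n[\Delta_n^2]\leq2K\gamma_n^2(\sigma+\beta^2+w_n^2).
\]
This is \eqref{eq:H} with other constants. Appendix~\ref{app:main}, applied to
this coordinate from time $N$ on, shows that $w_n\to0$ in probability.

Under the additional hypotheses the rates are bounded, and the inequality
$\Esp_n[y_{n+1}^2]\leq2y_n^2+2K\gamma_n^2(\sigma+y_n^2)$ gives
$\Esp[y_N^2]<\infty$. Steps (i) and (ii) then show that $\Esp[w_n^2]\to0$. Both
claims follow, because $|y_n|\leq|w_n|+\beta$ and $\beta$ is arbitrary. \qed

\section{Proof of Proposition \ref{prop:ren}}
\label{app:ren}

The rates $\gamma_k=\gamma_k(z)$ are $\cF_0$-measurable, so \eqref{eq:H} gives
\[
\Esp_0[e^{k+1}]\leq\exp(K\gamma_k^2-2L\gamma_k)\,\Esp_0[e^k]+K\sigma\gamma_k^2.
\]
Iterating from $k=0$ and using $Z_0=z$, we get
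\[
\Esp_0[e^n]\leq B'\sum_{j=0}^{n-1}\tilde\varepsilon_j\one_{\{Z_j=z\}}
\exp\Big(-2L\sum_{j<k<n}\gamma_k\Big).
\]
Given $Z_j=z$, the chain visits $z$ exactly $l$ times strictly between $j$ and
$n$ with probability $a^{(l)}_{n-j-l}$. In that case
$\sum_{j<k<n}\gamma_k\geq\sum_{k=n-l}^{n-1}c_k$, since $(c_k)$ is
non-increasing. Taking expectations and bounding $\Prob[Z_j=z]$ by one gives the
result. \qed

\end{document}
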